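# Taking *k* Out of the Exponent: Learning Mixtures of Product Distributions from Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a mixture of $k$ product distributions on $\{0,1\}^n$ in total variation distance. Without separation or rank conditions, no polynomial-time algorithm is known for any unbounded $k$. From independent samples none is expected, because these mixtures contain sparse noisy parities and so conjecturally require time $n^{\Omega(\log k)}$.

We show that this obstruction disappears when the data come from the Glauber dynamics of the mixture. Every mixture can then be learned in time $\mathrm{poly}(n)\cdot(k/\varepsilon)^{O(k)}$, where the degree of the polynomial is an absolute constant. If the component means lie in $[\alpha,1-\alpha]$, the time drops to $\mathrm{poly}(n)\cdot(k/\alpha\varepsilon)^{O(\log(k/\varepsilon))}$. For fixed $\alpha$ and $\varepsilon$, this is polynomial up to $k=2^{O(\sqrt{\log n})}$. No mixing assumption is needed: from one trajectory with an arbitrary start, we learn the mixture with its components weighted as the trajectory visited them.

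## 1 Introduction

A mixture of product distributions, also called a latent class or naive Bayes model, generates a sample in two steps. It chooses a hidden class $Z\in[k]$, and then draws $n$ independent bits whose means depend on $Z$. The computational study of learning such mixtures goes back to Kearns et al. [KMR+94]. The case $k=2$ was solved in [FM99, CGG01].

For general $k$, Feldman, O'Donnell, and Servedio [FOS08] gave an algorithm with runtime $(n/\varepsilon)^{O(k^3)}$. Chen and Moitra [CM19] lowered the exponent of $n$ to $O(k^2)$, which is the best bound we know of. This leaves a basic question: can an unbounded number of components be learned in polynomial time?

For independent samples the evidence says no. A positive answer would yield a polynomial-time learner for decision trees of unbounded size [FOS08]. For small enough $\varepsilon$, statistical query algorithms have complexity $n^{\Omega(\sqrt k)}$ [CM19]. Moreover, a noisy parity on $m$ bits is a mixture of $2^m$ product distributions (Appendix B), and the best algorithms for finding it take time $n^{\Omega(m)}$ [Val15].

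We consider the same question when the learner watches the system evolve. Under the *Glauber dynamics*, one random coordinate at a time is resampled given the others. The learner remains passive, and sees neither the hidden class nor the updates that leave a bit unchanged. We prove the following.

> *From dynamical observations, every mixture of product distributions can be learned in time whose dependence on the dimension is a fixed polynomial, whatever the number of components.*

### 1.1 Our Results

Let $\mu=\sum_z w_zP_{u_z}$, where $P_u$ is the product distribution with mean vector $u$. If the components are far apart, a trajectory may stay in one of them for exponential time, and the others cannot be learned from it. The natural target for a single trajectory $X^0,X^1,\dots$ is therefore the *visited mixture*

$$\mu_T=\sum_{z}\omega_zP_{u_z},\qquad \omega_z=\frac1T\sum_{t=1}^T\Pr_\mu(Z=z\mid X=X^t).\tag{1}$$

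It has the same components as $\mu$. Our first result makes no assumption on the parameters.

**Theorem 1.1** (Theorem 6.5, informal). *For any mixture $\mu$ of $k$ product distributions, the visited mixture can be learned to total variation error $\varepsilon$ from one Glauber trajectory. The length and the runtime are $\mathrm{poly}(n)\cdot(k/\varepsilon)^{O(k)}\cdot(1+\log(1/\mu(X^0)))$.*

A mild condition on the means makes the dependence on $k$ quasi-polynomial.

**Theorem 1.2** (Theorem 6.5, informal). *If all means lie in $[\alpha,1-\alpha]$, then from any initial state the length and the runtime are $\mathrm{poly}(n)\cdot(k/\alpha\varepsilon)^{O(\log(k/\varepsilon))}$.*

Both results learn $\mu$ itself if the trajectory is long compared with the relaxation time. They also do so, however slowly the chain mixes, from independent two-step trajectories started from $\mu$ (Corollary 6.6). The output is a distribution that can be sampled and evaluated efficiently, though it need not be a product mixture.

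The parity instances have $\alpha=\Theta(1/\log k)$. So at $k=2^{\sqrt{\log n}}$ and constant $\varepsilon$, Theorem 1.2 gives polynomial time on a class that conjecturally requires time $n^{\Omega(\sqrt{\log n})}$ from independent samples.

### 1.2 Other Related Work

**Learning Mixtures.** Faster algorithms are known under rank, incoherence, or separation conditions [JO14, GJM+24], which exclude the parity instances. For mixtures of subcubes, the exponent of $n$ can be reduced to $O(\log k)$ [CM19]. The low rank of the off-diagonal second moments, which we use in Section 5, is central to [FOS08]. In Section 6 we alternate between warm starts and low-degree expansions around them. Gatmiry, Kelner, and Lee [GKL25] used such an alternation for Gaussian mixtures, inducting on a noise level where we induct on coordinates.

**Learning from Dynamics.** Bresler, Gamarnik, and Shah [BGS18] learned Ising models from Glauber trajectories. Gaitonde, Moitra, and Mossel [GMM25] showed that trajectories avoid the noisy parity barrier for higher-order Markov random fields of bounded degree. We use their technique of extracting second moments of a conditional probability from two successive updates of one site. Their theorem does not cover mixtures, which can have a complete dependency graph and order $n$. We know of no earlier algorithm for mixtures that benefits from dynamics.

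**Slowly Mixing Chains.** Locally stationary distributions [LMR+24] and higher-order spectral gaps [KLV25] describe what a chain achieves before it mixes. The comparison of Dirichlet forms in Lemma 4.2 is also used in [KLV25]. Lemma 4.1 is a discrete-time form of the known link between transportation-information inequalities and concentration of time averages [GLWY09]. We prove it by the perturbed operator method [Lez98].

## 2 Technical Overview

**What the Dynamics Reveal.** Let $m_i(x)$ be the conditional mean of bit $i$ given the other bits. The probability that bit $i$ flips and immediately flips back is $m_i(1-m_i)/n^2$. Counting these events gives the least possible squared error in predicting bit $i$ from the rest. We can therefore measure how far any predictor is from optimal without finding the optimal one. These $n$ numbers are the only use we make of temporal order.

**Dimension Reduction.** Pairwise correlations determine a subspace $W$ of dimension at most $2k$ that captures the mean vectors outside $O(k)$ exceptional coordinates. The exceptional coordinates are unknown, and they are where a parity can hide.

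We predict each bit by projecting onto $W$, and flag the bits for which this prediction is noticeably suboptimal. The total suboptimality is $O(k)$, so few bits are flagged. Some exceptional coordinates may escape, since the components are not identifiable. We show that their means can be replaced by the values that $W$ prescribes, with little change in the distribution.

**Density Estimation.** We then learn the marginal on the first $t$ coordinates, for $t=1,\dots,n$. Suppose each heavy component is within squared distance $O(\log(k/\varepsilon))$ of a known reference point, in a Hellinger-type metric. For balanced means, its *square root* then has an expansion of logarithmic degree around that reference, in a number of variables independent of $n$. Sums of squares of these expansions form a convex family of distributions, which we fit by maximum likelihood.

The next references are the fitted model's next-bit predictions along its own samples. Only these coarse references pass from one stage to the next, so errors do not accumulate.

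## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb R^S$ for the vectors supported on $S$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural. Runtimes count operations on real numbers, including elementary functions, with eigendecompositions at their usual polynomial cost.

### 3.1 Product Mixtures

For $\alpha\in[0,1/2]$, a *$(k,\alpha)$-mixture* is a distribution $\mu=\sum_{z\le k}w_zP_{u_z}$ with every $u_z\in[\alpha,1-\alpha]^n$. The case $\alpha=0$ is unrestricted. Components of weight zero are discarded. Writing $(Z,X)$ for the class and the sample, set

$$m_i^\mu(x)=\mathbb E[X_i\mid X_{-i}=x_{-i}]=\mathbb E[u_{Z,i}\mid X_{-i}=x_{-i}],\qquad v_i(\mu)=\mathbb E[m_i^\mu(1-m_i^\mu)].$$

For $\varepsilon\in(0,1/2]$, our bounds are stated in terms of

$$\Gamma=\min\left\{(2k/\varepsilon)^k,\ (2k/\alpha\varepsilon)^{\log(2k/\varepsilon)}\right\},$$

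where the second term is infinite if $\alpha=0$.

**Definition 3.1.** An algorithm has *$\tau$-access* to a distribution $\nu$ if it is given each $v_i(\nu)$ to within $\tau$, and can obtain $\mathbb E_\nu F$ to within $\tau$ for adaptively chosen functions $F:\{0,1\}^n\to[-1,1]$.

### 3.2 Glauber Dynamics

The chain starts at any $X^0$ with $\mu(X^0)>0$. Each step picks a uniform $i\in[n]$ and redraws bit $i$ with mean $m_i^\mu$.

On $L^2(\mu)$, let $Q_i$ be conditional expectation given $X_{-i}$. The transition operator $Q=\frac1n\sum_iQ_i$ is self-adjoint and positive semidefinite. Its Dirichlet form is

$$\mathcal E(\varphi)=\langle\varphi,(I-Q)\varphi\rangle_\mu=\frac1n\sum_i\mathbb E\,\mathrm{Var}(\varphi\mid X_{-i}).$$

The relaxation time $t_{\rm rel}\in[1,\infty]$ is the least value such that $\mathrm{Var}(\varphi)\le t_{\rm rel}\,\mathcal E(\varphi)$ for all $\varphi$. We write $\mathrm{Av}(F)=\frac1T\sum_{t=1}^TF(X^t)$.

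### 3.3 Square Roots of Product Distributions

Let $\theta(a)=\arcsin\sqrt a$, applied coordinatewise to vectors, and let $d(u,u')=\|\theta(u)-\theta(u')\|$. The square root of $P_u$ is the unit vector

$$\psi_u=\bigotimes_i\big(\cos\theta(u_i),\ \sin\theta(u_i)\big).$$

**Fact 3.2.**

1. The map $\vartheta\mapsto\bigotimes_i(\cos\vartheta_i,\sin\vartheta_i)$ is $1$-Lipschitz on $\mathbb R^n$.
2. For unit vectors $g,g'$, we have $d_{\rm TV}(g^2,g'^2)\le\|g-g'\|$.
3. We have $\|u-u'\|\le d(u,u')$.

*Proof.* The partial derivatives of the map in (1) are orthonormal. For (2), use $\|g^2-g'^2\|_1\le\|g-g'\|\,\|g+g'\|$. For (3), use $\theta'\ge1$. ∎

## 4 Estimating Statistics from a Single Trajectory

This section shows that one trajectory provides $\tau$-access to $\mu_T$. Section 4.1 handles expectations, and Section 4.2 handles the numbers $v_i$.

### 4.1 Concentration without Mixing

**Lemma 4.1.** *Let $|G|\le2$ and $\Lambda\ge4$. Suppose that $|\mathbb E_\mu[\varphi^2G]|\le\Lambda\sqrt{\mathcal E(\varphi)}$ whenever $\mathbb E_\mu\varphi^2=1$. Then for $s\in(0,1]$,*

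$$\Pr(|\mathrm{Av}(G)|>s)\le4\mu(X^0)^{-1/2}\exp\left(-\frac{Ts^2}{2\Lambda^2}\right).$$

*Proof.* Put $\lambda=s/\Lambda^2\le1/16$, and let $D$ be multiplication by $e^{\lambda G/2}$. Then

$$\mathbb E\,e^{\lambda T\mathrm{Av}(G)}=\big(D^{-1}(DQD)^TD\mathbf 1\big)(X^0)\le\mu(X^0)^{-1/2}e^{2\lambda}\|DQD\|^T.$$

Since $DQD$ is positive semidefinite,

$$\|DQD\|=\max_{\mathbb E\varphi^2=1}\frac{1-\mathcal E(\varphi)}{\mathbb E[\varphi^2e^{-\lambda G}]}.$$

The denominator is at least $1/2$. It is also at least $1-\lambda\Lambda\sqrt{\mathcal E(\varphi)}\ge1-\mathcal E(\varphi)-\lambda^2\Lambda^2/4$. Hence $\|DQD\|\le1+\lambda^2\Lambda^2/2$. Apply Markov's inequality, and repeat the argument for $-G$. ∎

**Lemma 4.2.** *Fix $F$ with $|F|\le1$, an index $i$, and $s\in(0,1]$. Each of the bounds*

$$|\mathrm{Av}(F)-\mathbb E_{\mu_T}F|\le s,\qquad|\mathrm{Av}(F-Q_iF)|\le s$$

*fails with probability at most $4\mu(X^0)^{-1/2}\exp(-Ts^2/32n)$.*

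*Proof.* Let $\mathbb E\varphi(X)^2=1$. Let bars denote conditional expectation given a $\sigma$-algebra $\mathcal A\subseteq\sigma(Z,X)$. By Cauchy–Schwarz,

$$|\mathbb E[\varphi^2(F-\bar F)]|=|\mathbb E[(\varphi^2-\bar\varphi^2)(F-\bar F)]|\le4\sqrt{\mathbb E\,\mathrm{Var}(\varphi\mid\mathcal A)}.\tag{2}$$

For $\mathcal A=\sigma(X_{-i})$, the expected variance is at most $n\mathcal E(\varphi)$. Lemma 4.1 with $\Lambda=4\sqrt n$ gives the second bound.

For $\mathcal A=\sigma(Z)$, the Efron–Stein inequality within each component gives

$$\mathbb E\,\mathrm{Var}(\varphi\mid Z)\le\sum_i\mathbb E\,\mathrm{Var}(\varphi\mid X_{-i},Z)\le n\mathcal E(\varphi).$$

In this case the left side of (2) equals $|\mathbb E[\varphi^2G]|$, where

$$G(x)=F(x)-\sum_z\Pr(Z=z\mid X=x)\,\mathbb E_{P_{u_z}}F.$$

By (1), $\mathrm{Av}(G)=\mathrm{Av}(F)-\mathbb E_{\mu_T}F$. Lemma 4.1 gives the first bound. ∎

### 4.2 Flip-Back Statistics

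Define

$$\hat v_i=\frac{n^2}{T}\,\#\{1\le t\le T:\ X^{t+1}_i\ne X^t_i,\ X^{t+2}=X^t\}.$$

**Proposition 4.3.** *Let $\tau\le1$, and consider an algorithm that makes at most $K$ queries. Give it the numbers $\hat v_i$, and answer each query $F$ with $\mathrm{Av}(F)$ rounded to the nearest multiple of $\tau/2$. If*

$$T\ge Cn^4\tau^{-2}\big(K\log(6/\tau)+nk+\log(1/\mu(X^0))\big),$$

*then with probability at least $9/10$ all answers are valid for $\tau$-access to $\mu_T$.*

*Proof.* Write $\nu=\mu_T$ and $s=\tau/4$. Once its coins are fixed, the algorithm can ask at most $(6/\tau)^K$ different queries over all sequences of rounded answers. Lemma 4.2 and a union bound cover all of them.

Let $V_i=m_i^\mu(1-m_i^\mu)$. Given the trajectory up to time $t$, the event counted in $\hat v_i$ has probability $V_i(X^t)/n^2$. Apply Azuma's inequality separately to even and odd $t$. This gives $|\hat v_i-\mathrm{Av}(V_i)|\le s$, except with probability $4\exp(-Ts^2/8n^4)$. Lemma 4.2 gives $|\mathrm{Av}(V_i)-\mathbb E_\nu V_i|\le s$.

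It remains to compare the conditional means of $\mu$ and $\nu$. Let $\nu Q_i$ be the law obtained from $\nu$ by one update of bit $i$ under the dynamics of $\mu$. Then

$$2\,\mathbb E_\nu|m_i^\nu-m_i^\mu|=\|\nu-\nu Q_i\|_1=\mathbb E_\nu[F-Q_iF],$$

where $F\in\{\pm1\}$ is the sign of $\nu-\nu Q_i$. This $F$ is the sign pattern of at most $2^n$ fixed linear forms in $\omega\in\mathbb R^k$. By Sauer's lemma it belongs to a fixed family of at most $(2^n+1)^k$ functions.

For each member $F$ of that family, apply the second bound of Lemma 4.2 to $F$ and the first bound to $(F-Q_iF)/2$. The displayed quantity is then at most $3s$. Since $a\mapsto a(1-a)$ is $1$-Lipschitz on $[0,1]$, we get $|\hat v_i-v_i(\nu)|\le 4s$. The choice of $T$ makes the total failure probability at most $1/10$. ∎

## 5 Efficient Dimension Reduction

We now assume $\tau$-access to a $(k,\alpha)$-mixture $\nu=\sum_zw_zP_{u_z}$. In this section $(Z,X)$ and $m_i$ refer to $\nu$. We prove the following theorem in two steps. Section 5.1 finds $W$, and Section 5.2 finds $H$.

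**Theorem 5.1.** *Let $\gamma\in(0,1)$. There is an algorithm that runs in time $\mathrm{poly}(n,k,1/\gamma)$, uses tolerance $1/\mathrm{poly}(n,k,1/\gamma)$, and outputs a subspace $W\subseteq\mathbb R^n$ with $\dim W\le2k$ and a set $H\subseteq[n]$ with $|H|\le Ck^4/\gamma^2$. With probability at least $9/10$, there are a set $R\subseteq H$ with $|R|\le40k$, vectors $u_z'\in[\alpha,1-\alpha]^n$, and vectors $y_z'\in W+\mathbb R^R$ such that*

$$d_{\rm TV}\Big(\nu,\sum_zw_zP_{u'_z}\Big)\le\gamma,\qquad\sum_zw_z\|u'_z-y'_z\|_1\le\gamma.$$

Set $\lambda=(\gamma/4n)^2$, $\eta=c\gamma^2/k^3$, and $\tau=\min\{\lambda/n,\eta/5n\}$.

### 5.1 The Visible Subspace

Split $[n]$ uniformly at random into two sides $I$ and $J$. Estimate the matrix $M=(\mathbb E[X_iX_j])_{i\in I,j\in J}$ by $\hat M$. Let $W_I\subseteq\mathbb R^I$ and $W_J\subseteq\mathbb R^J$ be spanned by the top $k$ left and right singular vectors of $\hat M$, or by all of them if there are fewer. Set $W=W_I\oplus W_J$.

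The counting argument in the next proof is the leave-one-out bound for leverage scores from [CLM+15].

**Lemma 5.2.** *With probability at least $9/10$, there are a set $B$ with $|B|\le40k$ and vectors $y_z\in W$ such that $\delta_i:=(\mathbb E(u_{Z,i}-y_{Z,i})^2)^{1/2}$ is at most $2$ for $i\in B$ and at most $\gamma/2n$ for $i\notin B$. In particular, $\mathbb E\|u_Z-y_Z\|^2\le161k$.*

*Proof.* Let $a_i=(\sqrt{w_z}\,u_{z,i})_z$, so that $\|a_i\|\le1$. Let $A_S$ be the matrix with rows $a_i$ for $i\in S$, and put $G_S=\lambda\,\mathrm{Id}+A_S^\top A_S$. Then $M=A_IA_J^\top$.

Let $S(i)$ be the side that does not contain $i$, and define

$$B=\{i:\ a_i^\top G_{S(i)}^{-1}a_i>1\}.$$

By the Sherman–Morrison formula, $i\in B$ exactly when $a_i^\top G_{S(i)\cup\{i\}}^{-1}a_i>1/2$. The set $S(i)\cup\{i\}$ has the same law as the side containing $i$. Every set $S$ satisfies $\sum_{i\in S}a_i^\top G_S^{-1}a_i\le k$, so at most $2k$ of these terms exceed $1/2$. Thus $\mathbb E|B|\le4k$, and $|B|\le40k$ with probability at least $9/10$.

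Now decompose

$$A_I=MA_JG_J^{-1}+\lambda A_IG_J^{-1}.$$

Every row of the second term has norm at most $1$. For $i\notin B$, its squared norm is $\lambda^2a_i^\top G_J^{-2}a_i\le\lambda$.

Let $\Pi_I$ be the projection onto $W_I$. Since $M$ has rank at most $k$ and $\|M-\hat M\|\le n\tau$, we have $\|M-\Pi_IM\|\le2n\tau$. Also $\|A_JG_J^{-1}\|\le1/(2\sqrt\lambda)$. So applying $\Pi_I$ to the first term changes each of its rows by at most $n\tau/\sqrt\lambda\le\sqrt\lambda$.

On $I$, define $y_z$ to be column $z$ of $\Pi_IMA_JG_J^{-1}$ divided by $\sqrt{w_z}$. Define it symmetrically on $J$. Then $\delta_i\le1+\sqrt\lambda$ for all $i$, and $\delta_i\le2\sqrt\lambda=\gamma/2n$ for $i\notin B$. ∎

### 5.2 Residual Statistics

Let $\Pi$ be the projection onto $W$, and predict bit $i$ by $f_i(x)=\sum_{j\ne i}\Pi_{ij}x_j$. Since $f_i$ does not depend on $x_i$,

$$\mathrm{gap}_i:=\mathbb E(m_i-f_i)^2=\mathbb E(X_i-f_i)^2-v_i(\nu).$$

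We have $(x_i-f_i)^2\le4n$, so $\mathrm{gap}_i$ can be estimated to within $5n\tau\le\eta$. Define

$$H=\{i:\ \Pi_{ii}>\eta\ \text{ or }\ \widehat{\mathrm{gap}}_i>2\eta\}.$$

If $|H|>502k/\eta$, the algorithm returns $H=\emptyset$ instead.

*Proof of Theorem 5.1.* We work on the event of Lemma 5.2.

*Few coordinates are flagged.* Jensen's inequality gives $\mathrm{gap}_i\le\mathbb E(u_{Z,i}-f_i)^2$. Moreover,

$$u_Z-f(X)=(u_Z-\Pi u_Z)+\Pi(u_Z-X)+\mathrm{diag}(\Pi)X.$$

The three terms have expected squared norms at most $161k$, $k/2$, and $2k$. Hence $\sum_i\mathrm{gap}_i\le500k$. Since $\mathrm{tr}\,\Pi\le2k$, at most $502k/\eta$ coordinates are flagged.

*Unflagged exceptional coordinates are predictable.* Put $R=B\cap H$ and $B'=B\setminus H$. For $i\in B'$ we have $\Pi_{ii}\le\eta$ and $\mathrm{gap}_i\le3\eta$. Let

$$\bar f_i(x)=\sum_{j\notin B'}\Pi_{ij}x_j.$$

Since $|\Pi_{ij}|\le\eta$ for $i,j\in B'$, the function $\bar f_i$ is within $40k\eta$ of both $f_i$ and $(\Pi x)_i$. Row $i$ of $\Pi$ has norm at most $\sqrt\eta$. Therefore

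$$(\Pi X)_i-y_{Z,i}=(\Pi(X-u_Z))_i+(\Pi(u_Z-y_Z))_i$$

has $L^2$ norm at most $\sqrt\eta/2+\sqrt{161k\eta}$. As $k\eta\le1$, we obtain

$$\mathbb E|m_i-\bar f_i|+\mathbb E|\bar f_i-y_{Z,i}|\le C\sqrt{k\eta}\qquad(i\in B').\tag{3}$$

*Their means can be replaced.* Let $\mathrm{clip}$ be the projection onto $[\alpha,1-\alpha]$, an interval that contains $m_i$. Set $u'_{z,i}=\mathrm{clip}(y_{z,i})$ for $i\in B'$, and $u'_{z,i}=u_{z,i}$ otherwise. Obtain $y'_z$ from $y_z$ by replacing its coordinates in $R$ with those of $u_z$. Since $|y_{Z,i}-\m\mathrm{clip}(y_{Z,i})|\le|y_{Z,i}-m_i|$, Lemma 5.2 and (3) give

$$\mathbb E\|u'_Z-y'_Z\|_1\le\gamma/2+Ck\sqrt{k\eta}\le\gamma.$$

For the total variation bound, draw $(Z,X)$ and resample the coordinates of $B'$ one at a time in two ways, using the same uniform random variables for both. The first way uses the conditional means $m_i$, so every intermediate configuration has law $\nu$. The second uses the means $u'_{Z,i}$, so its final configuration has law $\sum_zw_zP_{u'_z}$.

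Neither process changes any $\bar f_i$. Compare both means with $\mathrm{clip}(\bar f_i)$. The first comparison involves only the current configuration, and the second involves only the original pair $(Z,X)$. By (3), the processes disagree at $i$ with probability at most $C\sqrt{k\eta}$. A union bound over $B'$ gives at most $\gamma$, provided the constant in $\eta$ is small enough. ∎

## 6 Density Estimation via Sums of Squares

Section 6.1 approximates a component from a nearby reference point. Section 6.2 fits a model, and Section 6.3 extracts new references from it. Section 6.4 combines these steps. When working with the first $t$ coordinates, we restrict $W$ and $H$ to them.

### 6.1 Local Dictionaries

Call $u\in[\alpha,1-\alpha]^t$ *$\zeta$-admissible* if $\|u-y\|_1\le\zeta$ for some $y\in W+\mathbb R^R$ with $R\subseteq H$ and $|R|\le40k$.

**Lemma 6.1.** *Let $L\ge1$ and $\xi\in(0,1]$. Given $r\in[0,1]^t$, one can construct at most $N$ vectors spanning a subspace $\mathcal V_r\subseteq\mathbb R^{\{0,1\}^t}$ with the following property. For every $\zeta$-admissible $u$ with $d(u,r)^2\le L$, some unit vector $g\in\mathcal V_r$ satisfies $\|g-\psi_u\|\le\xi$. Either of the following choices is possible.*

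*(a) If $\alpha>0$: $\ \zeta=\xi\alpha^{3/2}/(28\sqrt L)$ and $N=((k+|H|)L/\zeta)^{O(L+\log(1/\xi))}$.*

*(b) For any $\alpha$: $\ \zeta=c\xi^2/\sqrt L$ with $c\le1/16$, and $N=((k+|H|)L/\zeta)^{O(k)}$.*

*The construction takes time $\mathrm{poly}(n,N)$. In the same time one can evaluate a spanning vector at a point. One can also compute $\sum_{x_{>j}}g(x)g'(x)$ for any prefix $x_{\le j}$ and any spanning vectors $g,g'$, which may come from different references.*

We prove (a) here and defer (b), a net argument, to Appendix A.

*Proof of (a).* Clip $r$ to $[\alpha,1-\alpha]^t$, which does not increase $d(u,r)$. Let $U=W+\mathbb R^H+\mathbb Rr$, with projection $\Pi^U$. Set

$$F=\{i:\Pi^U_{ii}>\zeta^2/L\},\qquad\mathcal S=\mathbb R^F+\mathrm{diag}(\theta'(r))\,U.$$

Then $\ell:=\dim\mathcal S\le(1+L/\zeta^2)\dim U$.

Let $e_i=(\cos\theta(r_i),\sin\theta(r_i))$ and $e_i^\perp=(-\sin\theta(r_i),\cos\theta(r_i))$. For $s\in\mathcal S$, put

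$$\Psi(s)=\bigotimes_i(e_i+s_ie_i^\perp).$$

This is a vector-valued polynomial in the $\ell$ coordinates of $s$ with respect to a basis of $\mathcal S$. Let $\mathcal V_r$ be spanned by its coefficients of degree at most $D=\lceil7L+2\log(4/\xi)\rceil$. There are at most $(\ell+1)^D$ of them.

*Linearizing the angles.* Take an admissible $u$ with witness $y$. Write $h=u-r$, $\Delta=y-r\in U$, and $\delta=\theta(u)-\theta(r)$. Then $\|h\|\le\sqrt L$ and $\|\Delta\|\le2\sqrt L$. For $i\notin F$, it follows that $|\Delta_i|\le2\zeta$ and $|h_i|\le3\zeta$.

Define $s\in\mathcal S$ by $s_i=\tan\delta_i$ for $i\in F$, and $s_i=\theta'(r_i)\Delta_i$ otherwise. On $[\alpha,1-\alpha]$ we have $\theta'\le\alpha^{-1/2}$ and $|\theta''|\le\alpha^{-3/2}$. So for $i\notin F$,

$$|\arctan s_i-\delta_i|\le|s_i-\delta_i|+\delta_i^2\le\alpha^{-1/2}|\Delta_i-h_i|+2\alpha^{-3/2}h_i^2.$$

Consequently $\|\arctan s-\delta\|\le7\alpha^{-3/2}\zeta\sqrt L=\xi/4$. The unit vector $\bar\Psi=\Psi(s)/\|\Psi(s)\|$ is the product vector with angles $\theta(r)+\arctan s$. By Fact 3.2, it is within $\xi/4$ of $\psi_u$.

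*Truncating the degree.* Expand $\bar\Psi$ in the orthonormal product basis formed from the $e_i$ and $e_i^\perp$. Under its squared coefficients, the number of factors $e_i^\perp$ is a sum of independent Bernoulli variables. Its mean is

$$\sum_i\sin^2(\arctan s_i)\le(\sqrt L+1)^2\le4L.$$

It therefore exceeds $D$ with probability at most $e^{4(e-1)L-D}\le(\xi/4)^2$. The truncation of $\bar\Psi$ to degree $D$ lies in $\mathcal V_r$ and is within $\xi/2$ of $\psi_u$. Normalizing it gives $g$.

*Computation.* Both $\Psi(s)(x)$ and $\sum_{x_{>j}}\Psi(s)(x)\Psi'(s')(x)$ factor over the $t$ coordinates. Each factor is an explicit polynomial of degree at most one in each of $s$ and $s'$. Multiplying the factors while discarding degrees above $D$ produces all the required coefficients in time $\mathrm{poly}(n,N)$. ∎

### 6.2 Maximum Likelihood

We fit a positive semidefinite model in the sense of [RC21], using greedy likelihood steps as in [LB99]. The guarantee we need is approximate first-order optimality. We use the convention $0/0=0$.

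**Lemma 6.2.** *Let $\phi=(\phi_1,\dots,\phi_N)$ be an orthonormal basis of a subspace $\mathcal V$, and let $\beta\in(0,1]$. For any distribution $p$, one can find a distribution $q(x)=\phi(x)^\top\Sigma\phi(x)$ with $\Sigma\succ0$ such that*

$$\mathbb E_p[g^2/q]\le1+\beta\quad\text{for every unit vector }g\in\mathcal V.\tag{4}$$

*This takes $\mathrm{poly}(N/\beta)$ operations and queries, at tolerance $1/\mathrm{poly}(N/\beta)$.*

*Proof.* Let $b=4N/\beta$. We maintain $\mathrm{tr}\,\Sigma=1$ and $\Sigma\succeq\mathrm{Id}/b$, starting from $\Sigma=\mathrm{Id}/N$. Write $\bar\phi=\phi/\|\phi\|$, and let points with $\phi=0$ contribute zero to the expectations

$$\Phi(\Sigma)=\mathbb E_p\log(\bar\phi^\top\Sigma\bar\phi)\in[-\log b,0],\qquad M(\Sigma)=\mathbb E_p\frac{\bar\phi\bar\phi^\top}{\bar\phi^\top\Sigma\bar\phi}.$$

Condition (4) says that $\|M(\Sigma)\|\le1+\beta$. The integrand defining $M$ has entries bounded by $b$, so we can estimate $M$ to operator norm error $\beta/8$. Stop if the estimate has top eigenvalue at most $1+7\beta/8$.

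Otherwise, its top unit eigenvector $a$ satisfies $a^\top Ma\ge1+3\beta/4$. Then $\Sigma'=(1-\beta/4)aa^\top+\mathrm{Id}/b$ satisfies $\langle M,\Sigma'\rangle\ge1+\beta/4$. Replace $\Sigma$ by $(1-s)\Sigma+s\Sigma'$, where $s=\beta/8b^2$.

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, this increases $\Phi$ by at least $s\beta/4-s^2b^2=\beta^2/64b^2$. So the procedure stops after $\mathrm{poly}(N/\beta)$ steps. ∎

Condition (4) forces $q$ to retain every heavy component that $\mathcal V$ represents. This holds even when the overall error of $q$ is much larger than the weight of that component.

**Lemma 6.3.** *Suppose (4) holds, and $\|g-\psi_u\|\le1/16$ for a unit vector $g\in\mathcal V$. Suppose also that a distribution $p'$ satisfies $p'\ge w_0P_u$ and $d_{\rm TV}(p,p')\le w_0/16$. Then $q\ge(w_0/32)P_u$ on a set of $P_u$-probability at least $1/2$.*

*Proof.* By Fact 3.2, the set $\{g^2<P_u/2\}$ has $P_u$-probability at most $1/8$. The same bound holds for $\{p<w_0P_u/2\}$, because $p'-p>w_0P_u/2$ there.

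At any remaining point with $q<w_0P_u/32$, we have $pg^2/q\ge8P_u$. By (4), these points have $P_u$-probability at most $1/4$. ∎

### 6.3 Reference Points

For a distribution $q$ on $\{0,1\}^t$, define $r^q(x)\in[0,1]^t$ by

$$r^q_j(x)=\Pr_q(X_j=1\mid X_{<j}=x_{<j}),$$

with value $1/2$ on prefixes of probability zero. The next proof uses the standard Hellinger supermartingale from sequential prediction.

**Lemma 6.4.** *Suppose $q\ge\kappa P_u$ on a set of $P_u$-probability at least $1/2$. Then*

$$\Pr_{x\sim q}\big(d(u,r^q(x))^2\le\log(16/\kappa)\big)\ge\kappa/4.$$

*Proof.* Draw $X\sim P_u$, and let $\delta_j=\theta(u_j)-\theta(r_j^q(X))$. Given $X_{<j}$, the square root of the likelihood ratio of $q$ to $P_u$ at bit $j$ has mean $\cos\delta_j\le e^{-\delta_j^2/2}$. Hence

$$\mathbb E\Big[\sqrt{q(X)/P_u(X)}\ \exp\big(d(u,r^q(X))^2/2\big)\Big]\le1.$$

The integrand is at most $4$ with probability at least $3/4$. So with probability at least $1/4$, it is at most $4$ and also $q(X)\ge\kappa P_u(X)$. On this event $d(u,r^q(X))^2\le\log(16/\kappa)$. The event has $q$-probability at least $\kappa/4$. ∎

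### 6.4 Final Algorithm and Guarantees

Let $\nu_t$ be the marginal of $\nu$ on the first $t$ coordinates.

> **Algorithm 1: LearnMixture$(k,\alpha,\varepsilon)$**
>
> 1. Set $\beta=\xi=\varepsilon^2/16$, $w_0=\beta/k$, $\kappa=w_0/32$, and $L=1+\log(16/\kappa)$. Take $\zeta$ from Lemma 6.1, using (b) if the first term attains the minimum in $\Gamma$ and (a) otherwise. Set $\gamma=w_0\zeta$.
> 2. Compute $W$ and $H$ by Theorem 5.1. Set $\mathcal R_1=\{(1/2)\}$.
> 3. For $t=1,\dots,n$:
>    - Form $\mathcal V^{(t)}=\sum_{r\in\mathcal R_t}\mathcal V_r$.
>    - Fit $q_t$ by Lemma 6.2, with $p=\nu_t$ and $\mathcal V=\mathcal V^{(t)}$.
>    - Draw $\lceil(4/\kappa)\log(20nk)\rceil$ samples $x$ from $q_t$. Let $\mathcal R_{t+1}$ consist of the vectors $(r^{q_t}(x),1/2)$.
> 4. Output $q_n$.

**Theorem 6.5.** *There is an absolute constant $C$ with the following property. Let $\mu$ be a $(k,\alpha)$-mixture, and let $X^0,\dots,X^{T+2}$ be a Glauber trajectory with*

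$$T\ge(n\Gamma)^C\big(1+\log(1/\mu(X^0))\big).$$

*Run Algorithm 1 with its queries answered as in Proposition 4.3. It takes time at most $T(n\Gamma)^C$. With probability at least $3/4$, it outputs a distribution $q$ with $d_{\rm TV}(q,\mu_T)\le\varepsilon$. The output can be evaluated and sampled in time $(n\Gamma)^C$.*

For $\alpha>0$ we have $\log(1/\mu(X^0))\le n\log(1/\alpha)$, which gives the form stated in Theorem 1.2.

*Proof.* **Runtime.** We have $L+\log(1/\xi)=O(\log(2k/\varepsilon))$. The quantities $1/\zeta$ and $|H|$ are $\mathrm{poly}(k/\alpha\varepsilon)$ in case (a) and $\mathrm{poly}(k/\varepsilon)$ in case (b). So each $\mathcal V^{(t)}$ has $\mathrm{poly}(n,\Gamma)$ spanning vectors.

The partial sums of Lemma 6.1 give their Gram matrix, and hence an orthonormal basis. They also give all prefix marginals of $q_t$, so we can sample from $q_t$ and compute $r^{q_t}$. Thus the number of queries, their inverse tolerance, and the cost of evaluating each are $\mathrm{poly}(n,\Gamma)$.

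**Correctness.** The $(k,\alpha)$-mixture $\nu=\mu_T$ is independent of the algorithm's coins. By Proposition 4.3, it suffices to analyze valid access to a fixed $\nu$, at a cost of $1/10$ in failure probability. At a further cost of $1/10$, Theorem 5.1 provides a mixture $\nu'=\sum_z\omega_zP_{u_z'}$ within distance $\gamma$ of $\nu$.

Call $z$ *heavy* if $\omega_z\ge w_0$. For heavy $z$ we have $\|u_z'-y_z'\|_1\le\gamma/w_0=\zeta$, so every prefix of $u_z'$ is $\zeta$-admissible. We maintain the following invariant:

$$\text{for every heavy }z,\text{ some }r\in\mathcal R_t\text{ satisfies }d(u'_{z,\le t},r)^2\le L.\tag{5}$$

It holds at $t=1$, because every angle is within $\pi/4<1$ of $\theta(1/2)$.

Suppose it holds at $t$. Fix a heavy $z$, and let $u=u'_{z,\le t}$. Lemma 6.1 gives a unit vector in $\mathcal V^{(t)}$ within $\xi\le1/16$ of $\psi_u$. Since $\gamma\le w_0/16$, Lemma 6.3 applies with $p=\nu_t$ and $p'=\nu'_t$. By Lemma 6.4, each sample from $q_t$ yields a reference within squared distance $L-1$ of $u$ with probability at least $\kappa/4$. Appending $1/2$ adds less than $1$ to the squared distance.

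So (5) fails for $z$ at $t+1$ with probability at most $1/20nk$. Over all $t$ and $z$, the failure probability is at most $1/20$.

At $t=n$, take a unit vector $g_z\in\mathcal V^{(n)}$ within $\xi$ of $\psi_{u_z'}$ for each heavy $z$. Let $\tilde q$ be the mixture of the $g_z^2$ with weights $\omega_z$, where the weight of the light components is reassigned to any heavy one. By Fact 3.2,

$$d_{\rm TV}(\tilde q,\nu)\le\xi+kw_0+\gamma\le3\beta.$$

Thus $h=\min\{\nu,\tilde q\}$ has total mass at least $1-3\beta$, and it vanishes wherever $q=q_n$ does. Averaging (4) gives $\sum_xh^2/q\le\mathbb E_\nu[\tilde q/q]\le1+\beta$. By Cauchy–Schwarz,

$$\|h-q\|_1^2\le\sum_x\frac{(h-q)^2}{q}\le(1+\beta)-2(1-3\beta)+1=7\beta.$$

Therefore $\|\nu-q\|_1\le3\beta+\sqrt{7\beta}\le\varepsilon$. The three failure probabilities sum to $1/4$. ∎

**Corollary 6.6.** *With probability at least $2/3$, Algorithm 1 learns $\mu$ itself to error $2\varepsilon$ from either of the following inputs.*

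1. *A collection of $\mathrm{poly}(n,\Gamma)$ independent trajectories $(X^0,X^1,X^2)$ with $X^0\sim\mu$.*
2. *One trajectory as in Theorem 6.5 that also satisfies $T\ge Ct_{\rm rel}(k/\varepsilon)^2\log(2k/\mu(X^0))$.*

*Proof.* In the first case, Hoeffding's inequality shows that empirical averages and flip-back counts give $\tau$-access to $\mu$. The proof of Theorem 6.5 then applies with $\nu=\mu$.

In the second case, apply (2) with the trivial $\sigma$-algebra to $F(x)=\Pr(Z=z\mid X=x)$. Lemma 4.1 with $\Lambda=4\sqrt{t_{\rm rel}}$ gives $|\omega_z-w_z|\le\varepsilon/k$ for every $z$, except with probability $1/12$. Then $d_{\rm TV}(\mu_T,\mu)\le\varepsilon$. ∎

## 7 Conclusion

Passive observation of the Glauber dynamics removes the number of components from the exponent of $n$, for all mixtures of product distributions. The extra information required is small: one optimal prediction error per coordinate.

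Our bounds are not polynomial in $k$, and we leave open whether time $\mathrm{poly}(n,k,1/\varepsilon)$ is possible from single-site dynamics. We also do not know whether the quasi-polynomial bound extends to $\alpha=0$. Our linearization of square roots fails when many coordinates are each rarely equal to $1$. Finally, it would be interesting to obtain a similar result for Gaussian mixtures with unknown covariances.

## References

[BGS18] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 2018.

[CGG01] M. Cryan, L. A. Goldberg, P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 2001.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[CM19] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

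[FM99] Y. Freund, Y. Mansour. Estimating a mixture of two product distributions. *COLT*, 1999.

[FOS08] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.

[GJM+24] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*, 2024.

[GKL25] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. *COLT*, 2025.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GLWY09] A. Guillin, C. Léonard, L. Wu, N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 2009.

[GMM25] J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *STOC*, 2025.

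[JO14] P. Jain, S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. *COLT*, 2014.

[KLV25] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[LB99] J. Li, A. Barron. Mixture density estimation. *NIPS*, 1999.

[Lez98] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 1998.

[LMR+24] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

[RC21] A. Rudi, C. Ciliberto. PSD representations for effective probability models. *NeurIPS*, 2021.

[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.

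## A Dictionaries for Arbitrary Means

Write $\sigma(a)=\min\{a,1-a\}$. For $h\ge0$, let $\rho_\sigma(h)=h^2/(\sigma+h)$. The function $\rho_\sigma$ is increasing, and $\rho_\sigma(h+h')\le4(\rho_\sigma(h)+\rho_\sigma(h'))$.

**Fact A.1.** *For $a,b\in[0,1]$, the quantities $(\theta(a)-\theta(b))^2$ and $\rho_{\sigma(a)}(|a-b|)$ are within absolute constant factors of each other.*

*Proof.* By symmetry, assume $a\le1/2$. If $b>3/4$, both quantities are $\Theta(1)$. Otherwise, both are within constant factors of $(\sqrt a-\sqrt b)^2$. ∎

*Proof of Lemma 6.1(b).* Let $\sigma_i=\sigma(r_i)$, and define the norm

$$\|h\|_r=\min_{a+b=h}\Big[\Big(\sum_ia_i^2/\sigma_i\Big)^{1/2}+\|b\|_1\Big],$$

where $a_i=0$ whenever $\sigma_i=0$. Note that $\|h\|\le\|h\|_r\le\|h\|_1$.

Take an admissible $u$ with $d(u,r)^2\le L$, and let $y\in W+\mathbb R^R$ be its witness. Split the coordinates according to whether $|u_i-r_i|\le\sigma_i$. Fact A.1 then gives $\|u-r\|_r\le CL$. So $y-r$ lies in a $\|\cdot\|_r$-ball of radius $O(L)$ in the space $U_R=W+\mathbb R^R+\mathbb Rr$, which has dimension at most $42k+1$.

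*Construction.* There are at most $(|H|+1)^{40k}$ choices of $R$. For each, we build a $\zeta$-net of this ball. The norm is given by an explicit convex program and is within a factor $\sqrt n$ of the Euclidean norm. So ellipsoidal rounding [GLS88] finds, in polynomial time, a Euclidean norm on $U_R$ that is within a factor $\mathrm{poly}(k)$ of it. A grid in that norm gives a net of size $(kL/\zeta)^{O(k)}$.

For each net point $h^\circ$, let $u^\circ$ be $r+h^\circ$ clipped to $[0,1]^t$, and include $\psi_{u^\circ}$ as a spanning vector. These vectors are products, so their values and partial sums take $O(n)$ operations to compute.

*Approximation.* Some net point satisfies $\|r+h^\circ-u\|_r\le2\zeta$. Hence $|u_i^\circ-u_i|\le|a_i|+|b_i|$ for some $a,b$ with $\sum_ia_i^2/\sigma_i\le4\zeta^2$ and $\|b\|_1\le2\zeta$. By Fact A.1,

$$d(u,u^\circ)^2\le C\sum_i\rho_{\sigma(u_i)}(|a_i|)+C\|b\|_1.$$

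The coordinates with $\sigma(u_i)\ge\sigma_i/2$ contribute at most $8\zeta^2$ to the sum.

On each remaining coordinate, $|u_i-r_i|\ge\sigma_i/2$, so $\rho_{\sigma_i}(|u_i-r_i|)\ge\sigma_i/6$. By Fact A.1, the $\sigma_i$ of these coordinates sum to at most $CL$. By Cauchy–Schwarz, their contribution is at most $\sum|a_i|\le2\zeta\sqrt{CL}$.

Thus $d(u,u^\circ)^2\le C\zeta\sqrt L\le\xi^2$, and Fact 3.2 gives $\|\psi_u-\psi_{u^\circ}\|\le\xi$. ∎

## B The Barrier for Independent Samples

For completeness, we check that the standard parity obstruction applies under the hypothesis of Theorem 1.2.

Let $S\subseteq[n]$ have size $m+1$. Draw a uniform string of even parity on $S$, and flip each of its bits independently with probability $\alpha$, where $(1-2\alpha)^{m+1}=1/2$. Fill the other coordinates with uniform bits. The result is a $(2^m,\alpha)$-mixture with $\alpha=\Theta(1/m)$ and density

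$$\mu(x)=2^{-n}\Big(1+\tfrac12(-1)^{\sum_{i\in S}x_i}\Big).$$

If one coordinate of $S$ is regarded as the label, this is the law of an example of an $m$-sparse parity with noise rate $1/4$.

Flipping coordinate $i$ changes $\mu$ by total variation distance $1/2$ if $i\in S$, and by $0$ otherwise. Suppose $q$ is within $1/10$ of $\mu$ and can be sampled and evaluated. The corresponding distances for $q$ are at least $3/10$ and at most $1/5$, and they can be estimated by sampling. This recovers $S$.

So if $m$-sparse noisy parity requires time $n^{\Omega(m)}$, then learning these mixtures from independent samples requires time $n^{\Omega(\log k)}$.
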